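# Hybrid Wasserstein Newton's method: universal quadratic convergence for strongly log-concave targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Li introduced Newton's method for the Kullback–Leibler (KL) divergence under the Wasserstein-2 metric. Their quadratic convergence theorem requires a bounded Hessian, which the KL divergence does not have. We prove quadratic convergence for a hybrid method, in which a full Newton's step, clipped particle by particle, is placed between two runs of exact Langevin dynamics. Let $\chi_k^2$ be the chi-square divergence of the $k$-th iterate from the target. For every smooth $\alpha$-strongly convex potential, with diffusion time $4/\alpha$ and exact Newton's directions, we show that $\chi_{k+1}\le\chi_k^2/9$ and that the method converges whenever $\chi_0<\infty$. No constant depends on the dimension or on upper bounds for derivatives of the potential. Any positive diffusion time gives local superlinear convergence, and $L^2$ errors in the directions enter additively. For every smooth convex potential, we also show that one plain Newton's step turns a uniform relative density error $\epsilon\le1/2$ into a total variation error of at most $13\epsilon^2$. Two examples show how the plain method can nevertheless fail near a Gaussian.

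## 1 Introduction

Sampling from a density $\pi\propto e^{-f}$ on $\mathbb R^d$ can be posed as minimizing $\mathrm D_{\rm KL}(\rho\|\pi)$ in probability space. Under the Wasserstein metric, the gradient flow of this objective is realized by the overdamped Langevin dynamics $dX_t=-\nabla f(X_t)dt+\sqrt2\,dB_t$ (Jordan et al., 1998). Its convergence is linear in general, as a translated Gaussian already shows.

Wang and Li (2020) derived the corresponding second-order method. It moves each particle by $x\mapsto x+\nabla\Phi(x)$, where $\Phi$ solves the linear equation

$$\nabla^2:(\rho\nabla^2\Phi)-\nabla\cdot(\rho\nabla^2f\nabla\Phi)-\nabla\cdot(\rho\nabla f)-\Delta\rho=0.\tag{1}$$

They obtain quadratic convergence for objectives with bounded second and third Wasserstein derivatives. This excludes the KL divergence, whose Hessian contains the term $\int|\nabla^2\Phi|^2\rho$, while the metric is $\int|\nabla\Phi|^2\rho$. Hence the motivating questions were left open. *Does the Wasserstein Newton's direction yield quadratic convergence for sampling? Which safeguards does it need? How does the region of fast convergence depend on the dimension and on the smoothness of $f$?*

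In this paper, we answer these questions for strongly log-concave targets. Suppose that $\nabla^2f\succeq\alpha I$ with $\alpha>0$. Let $\rho P_t$ be the law at time $t$ of the Langevin dynamics started from $\rho$, and let $\Pi$ be the projection onto the centered ball of radius $\alpha^{-1/2}$. We study the iteration

$$\mu_k=\rho_kP_\tau,\qquad \rho_{k+1}=\big((\mathrm{id}+\Pi\hat v_k)_\#\mu_k\big)P_\tau.\tag{2}$$

Here $\hat v_k$ is any measurable approximation of the Newton's direction $v_k=\nabla\Phi_k$ at $\mu_k$. Denote

$$\chi(\rho)=\|\rho/\pi-1\|_{L^2(\pi)},\qquad \chi_k=\chi(\rho_k),\qquad \delta_k=\sqrt\alpha\,\|\hat v_k-v_k\|_{L^2(\mu_k)}.$$

**Theorem 1 (Quadratic convergence).** *Suppose that $f$ is smooth, $\nabla^2f\succeq\alpha I$, $\tau=4/\alpha$ and $\chi_0<\infty$. Then (2) is well-defined. With $R_k=\log(1+\chi_k^2)$, we have for all $k$*

$$\chi_{k+1}\le\frac19\chi_k^2+\delta_k,\qquad R_{k+1}\le\frac18+\frac{R_k}{1000}.\tag{3}$$

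*In particular, if the directions are exact and $k_0=\lceil\log_{1000}(1+2R_0)\rceil$, then $\chi_{k_0+j}\le9^{\,1-2^j}$ for all $j\ge0$.*

Thus accuracy $\varepsilon$ takes $O(\log(2+R_0)+\log\log(1/\varepsilon))$ iterations. Since $\frac\alpha2W_2^2\le\mathrm D_{\rm KL}\le\chi^2$, the same rate holds in Wasserstein distance and in objective value. The order $\log\log(1/\varepsilon)$ cannot be improved by any choice of directions in (2) (Proposition 8).

In Euclidean space, the region of quadratic convergence depends on a third-derivative bound. Theorem 1 needs no such bound, and $\nabla^2f$ itself may be unbounded. The reason is a transport inequality that uses only the convexity of $f$ (Proposition 2).

The results concern densities and exact diffusion. We do not bound the cost of solving (1) or of simulating the diffusion. The first $k_0$ iterations are driven by the diffusion, and the squaring of the error comes from the Newton's step.

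In literature, Detommaso et al. (2018) design a Newton's method for Stein variational inference, and Chewi et al. (2020) prove linear convergence of Langevin dynamics preconditioned by $\nabla^2f$. Lascu and Suzuki (2026) prove quadratic convergence of a Wasserstein Newton's iteration projected on a fixed spectral subspace. Wan et al. (2026) analyze a Wasserstein trust-region method. These two works treat objectives with bounded Hessians, so they do not cover entropy. Li et al. (2026) prove local quadratic convergence for the KL divergence with a different method. They use the mixture connection, under which the Newton's direction is the negative Fisher–Rao gradient, and they update a flow-matching model. Newton's methods for optimal transport are studied by Loeper and Rapetti (2005) and Kitagawa et al. (2019), with constants depending on the regularity of the data.

Combining Newton's direction with Langevin dynamics was proposed by Wang and Li, who add the two in a single Euler step. We compose them instead, following the idea of smoothing between Newton's steps (Moser, 1961). Here the smoothing also restores integrability. Linearizing transport by a Poisson equation after heat smoothing appears in Ambrosio et al. (2019).

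The paper is organized as follows. Section 2 reviews the Langevin semigroup and the Newton's direction. Section 3 analyzes one plain Newton's step. Section 4 proves Theorem 1 and treats short diffusion times. Section 5 gives the lower bound and two failures of the plain method. Longer proofs are in the appendix.

## 2 Review on Langevin semigroups and Newton's directions

Throughout, $f\in C^\infty(\mathbb R^d)$ is convex and $\pi\propto e^{-f}$ is a probability density. We write $\mathbb E$ for integration against $\pi$, $\|\cdot\|_p$ for the $L^p(\pi)$ norm, and $|\cdot|$ for Euclidean and Frobenius norms. We use cutoffs $\zeta_n(x)=\zeta(x/n)$, where $\zeta\in C_c^\infty$ takes values in $[0,1]$ and equals $1$ near the origin.

### 2.1 Langevin semigroup

The generator $L=\Delta-\nabla f\cdot\nabla$ is essentially self-adjoint on $C_c^\infty\subset L^2(\pi)$. Denote its domain by $D(L)$ and let $P_t=e^{tL}$. The measure $\pi$ satisfies a Poincaré inequality (Bobkov, 1999), so $L$ maps $D(L)$ onto the mean-zero functions in $L^2(\pi)$. For $t>0$, $P_t$ has a positive kernel and maps $L^1(\pi)$ continuously into $C^\infty(\mathbb R^d)$.

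Suppose that $\nabla^2f\succeq I$. Then the spectral gap of $-L$ is at least $1$, and the following inequalities hold (Bakry et al., 2014, Chapters 3–5). The last one is due to Wang (1997).

$$\|P_tg\|_r\le\|g\|_p\quad\text{for }1<p\le r\le1+(p-1)e^{2t},\tag{P1}$$

$$|\nabla P_tg|\le e^{-t}P_t|\nabla g|,\qquad 2t\,|\nabla P_tg|^2\le P_t(g^2),\tag{P2}$$

$$t\,\frac{|\nabla P_tg|^2}{P_tg}\le P_t(g\log g)-P_tg\log P_tg\quad\text{for }g\ge0,\tag{P3}$$

$$(P_tg(y))^2\le e^{|x-y|^2/(2t)}P_t(g^2)(x).\tag{P4}$$

### 2.2 Variational formulation for Newton's direction

Let $\rho=u\pi$, where $u$ is smooth and positive and the Fisher information $\mathbb E[|\nabla u|^2/u]$ is finite. For vector fields $W,Z$, define

$$H_\rho(W,Z)=\int\big(\nabla W:\nabla Z+W\cdot\nabla^2fZ\big)\rho\,dx.$$

On gradient fields, this is the Wasserstein Hessian of the KL divergence (Otto and Villani, 2000). Let $\mathcal T_\rho$ be the space of gradient fields $W\in H^1_{\rm loc}$ with $H_\rho(W,W)<\infty$. Following Wang and Li, the *Newton's direction* $v$ at $\rho$ is the minimizer over $\mathcal T_\rho$ of

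$$J_\rho(W)=H_\rho(W,W)+2\,\mathbb E[\nabla u\cdot W].$$

Equivalently, it satisfies the weak form of (1),

$$H_\rho(v,W)=-\mathbb E[\nabla u\cdot W],\qquad W\in\mathcal T_\rho.\tag{4}$$

For a compactly supported $H^1$ field $Z$, integration by parts gives

$$\mathbb E(\nabla\cdot Z-\nabla f\cdot Z)^2=\mathbb E\big[\operatorname{tr}((\nabla Z)^2)+Z\cdot\nabla^2fZ\big]\le H_\pi(Z,Z),$$

with equality for gradients. By closure, we obtain Bochner's identity

$$H_\pi(\nabla\Phi,\nabla\Psi)=\mathbb E[L\Phi\,L\Psi],\qquad\Phi,\Psi\in D(L).\tag{5}$$

Conversely, let $\nabla\Psi\in\mathcal T_\pi$. Two applications of the Poincaré inequality give $\nabla\Psi,\Psi\in L^2(\pi)$. Taking $Z=\zeta_n\nabla\Psi$ gives $L\Psi\in L^2(\pi)$. Hence $\mathcal T_\pi=\nabla D(L)$.

By the Riesz theorem, (4) has a unique solution if $\|W\|_{L^2(\rho)}^2\le CH_\rho(W,W)$ on $\mathcal T_\rho$. This holds when $f$ is strongly convex. By (5), it also holds when $u$ and $1/u$ are bounded. These two cases cover the whole paper.

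## 3 One Newton's step for log-concave targets

In this section, $f$ is only assumed to be convex. To first order, the map $\mathrm{id}+\nabla\Phi$ sends $(1+L\Phi)\pi$ to $\pi$. The next proposition bounds the remainder with a universal constant.

**Proposition 2.** *Let $\Phi\in D(L)$ and $g=L\Phi$. There is a measurable function $q\ge0$ such that*

$$\mathbb E(1+g-q)_+\le3\|g\|_2^2,\qquad(\mathrm{id}+t\nabla\Phi)_\#(q^t\pi)\le\pi\quad\text{for all }t\in(0,1].$$

The proof, in Appendix A, combines two known techniques. The first is an obstacle decomposition, which goes back to Brezis and Strauss (1973). It was used for dimension-free singular integral bounds by Ouyang et al. (2026) and, in Gaussian space, by Chen et al. (2026, Proposition 3.1). The second is the Alexandrov–Bakelman–Pucci contact set (Cabré et al., 2016; Brendle, 2023), together with the concavity of logarithmic Jacobians (McCann, 1997).

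**Theorem 3.** *Let $\rho=u\pi$ be a smooth probability density with finite Fisher information and $\|u-1\|_\infty\le\epsilon\le1/2$. Its Newton's direction $v$ satisfies*

$$\mathrm{TV}\big((\mathrm{id}+v)_\#\rho,\pi\big)\le13\,\epsilon\,\chi(\rho)\le13\,\epsilon^2.$$

**Proof.** Write $v=\nabla\Phi$, $g=L\Phi$ and $\chi=\chi(\rho)\le\epsilon$. Equation (4) reads $H_\rho(v,\nabla\Psi)=\mathbb E[(u-1)L\Psi]$ for $\Psi\in D(L)$. Taking $\Psi=\Phi$ and using (5) gives $\|g\|_2\le2\chi$. Moreover,

$$\mathbb E[(g-u+1)L\Psi]=H_\pi(v,\nabla\Psi)-H_\rho(v,\nabla\Psi)\le\epsilon\|g\|_2\|L\Psi\|_2.$$

Hence the mean-zero function $u-1-g$ has $L^2$ norm at most $2\epsilon\chi$, and $\mathbb E(u-1-g)_+\le\epsilon\chi$. For every Borel set $A$, Proposition 2 yields

$$(\mathrm{id}+v)_\#\rho(A)-\pi(A)\le\mathbb E(u-q)_+\le\epsilon\chi+12\chi^2.\qquad\blacksquare$$

Theorem 3 cannot be iterated, because it passes from $L^\infty$ to total variation. Proposition 9 below shows that its hypothesis cannot be replaced by smallness of $\chi$. This is why (2) contains a diffusion.

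## 4 Convergence analysis of the hybrid method

The change of variables $x\mapsto\sqrt\alpha\,x$ preserves $\chi_k$ and $\delta_k$, and replaces $\tau$ by $\alpha\tau$. Hence we take $\alpha=1$ in the lemmas and proofs of this section.

### 4.1 Estimates for one iteration

Fix $s>0$ and $p\in(2,4]$. Let $a\in L^p(\pi)$ and $b\in L^4(\pi)$ have mean zero, with $a\ge-1$. Denote

$$u=1+P_sa,\qquad\mu=u\pi,\qquad w=P_s(a^2),\qquad g=P_sb,\qquad z=\nabla L^{-1}g.$$

We compare the Newton's direction $v$ at $\mu$ with the field $z$. For Theorem 1 we take $b=a$. For short diffusion times, $b$ is a truncation of $a$. The next three lemmas are proved in Appendix B.

**Lemma 4.** *The following estimates hold, with the convention $0/0=0$.*

*(i) We have $(u-1)^2\le w$ and $|\nabla u|^2/u\le w/s$, and*

$$\|w\|_{p/2}\le\|a\|_p^2,\qquad\Big\|\frac{|\nabla w|^2}{w}\Big\|_{p/2}\le\frac{p}{e(p-2)s}\|a\|_p^2.$$

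*(ii) We have $\|z\|_2\le\|g\|_2$ and $\|z\|_r\le\|\nabla g\|_r\le s^{-1/2}\|b\|_r$ for $2\le r\le\infty$.*

*(iii) For every smooth $\omega>0$ with $\mathbb E[\omega|z|^2]<\infty$,*

$$\mathbb E\big[\omega(|\nabla z|^2+z\cdot\nabla^2fz)\big]\le\mathbb E\Big[2\omega|z||\nabla g|+\frac{|\nabla\omega|^2}{\omega}|z|^2\Big].$$

By (i), $\mu$ has finite Fisher information, so $v$ is well-defined.

**Lemma 5.** *Suppose that either $p=4$ and $b=a$, or $b$ is bounded. Then*

$$\|v-z\|_{L^2(\mu)}\le\big\|u^{-1/2}(u\nabla g-\nabla u)\big\|_2+s^{-1/2}\|\sqrt w\,\nabla z\|_2.$$

**Lemma 6.** *Let $\psi=P_{2s}\vartheta$, where $\vartheta$ is bounded and has mean zero. Then $G(x)=\sup_{|y-x|\le1}|\nabla\psi(y)|$ satisfies*

$$\|G\|_p^2\le\frac{e^{1/(2s)}}{2s}\|\vartheta\|_p^2.\tag{6}$$

*There is a set $B$ with $\pi(B)\le17\|g\|_2^2$ such that, for every measurable field $V$ with $|V|\le1$,*

$$\begin{aligned}\Big|\int\psi(x+V)\,d\mu\Big|\le{}&\mathbb E\big[G|V-\Pi z|u\big]+\mathbb E\big[G|z||u-1|\big]+\|L\psi\|_2\|z\|_4^2\\&+2\,\mathbb E\big[G|z|1_B\big]+\|\psi\|_2\|a-b\|_2.\end{aligned}\tag{7}$$

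We apply (7) through the duality formula

$$\chi_{k+1}=\sup_\theta\int(P_\tau\theta)(x+\Pi\hat v_k)\,d\mu_k,\tag{8}$$

where $\theta$ ranges over bounded mean-zero functions with $\|\theta\|_2\le1$.

We also need a bound that does not use the direction. Write $u_k=\rho_k/\pi$. For any bounded $\theta$, (P4) gives $\int\theta\,d\rho_{k+1}\le e^{1/(4\tau)}\mathbb E[(P_\tau\theta^2)^{1/2}P_\tau u_k]$. By the Cauchy–Schwarz inequality,

$$\|u_{k+1}\|_2\le e^{1/(4\tau)}\|P_\tau u_k\|_2.\tag{9}$$

Thus every $\chi_k$ is finite. By (P1), each $\mu_k$ has the form considered above for suitable $s$ and $p$, so the iteration is well-defined.

### 4.2 Quadratic convergence

**Proof of Theorem 1.** We begin with the second inequality in (3). By (P1) and interpolation with $\|u_k\|_1=1$,

$$\|P_4u_k\|_2\le\|u_k\|_{1+e^{-8}}\le\|u_k\|_2^{2e^{-8}}.$$

Since $R_k=2\log\|u_k\|_2$ and $2e^{-8}<1/1000$, the inequality follows from (9).

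If $\chi_k>e^2$, this already gives

$$\chi_{k+1}^2\le e^{1/8}(1+\chi_k^2)^{1/1000}\le2\chi_k\le\chi_k^4/81.$$

So suppose that $\epsilon:=e^{-2}\chi_k\le1$. Take $s=1$, $p=4$ and $b=a=P_3(u_k-1)$. Then $\mu=\mu_k$ and $g=u-1$. By (P1) and the spectral gap, $\|a\|_4\le\|P_2(u_k-1)\|_2\le\epsilon$.

Lemma 4, with $\omega=w$ in (iii), gives

$$\|z\|_4\le\epsilon,\qquad\|u^{-1/2}(u-1)\nabla u\|_2\le\|w\|_2\le\epsilon^2,\qquad\|\sqrt w\,\nabla z\|_2^2\le3\epsilon^4.$$

By Lemma 5, $\|v_k-z\|_{L^2(\mu)}\le3\epsilon^2$. Since $\Pi$ is $1$-Lipschitz, the field $V=\Pi\hat v_k$ satisfies

$$\|V-\Pi z\|_{L^2(\mu)}\le\delta_k+3\epsilon^2.$$

For $\theta$ as in (8), let $\vartheta=P_2\theta$, so that $\psi=P_4\theta$. Then (6) and (P1) give $\|G\|_4\le\|\vartheta\|_4\le\|P_1\theta\|_2\le e^{-1}$. The spectral theorem gives $\|L\psi\|_2\le e^{-1}$. Also $\|G\sqrt u\|_2\le\|G\|_4\|u\|_2^{1/2}\le\sqrt2\,e^{-1}$.

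The last term of (7) vanishes. Hölder's inequality in the other four terms yields

$$\chi_{k+1}\le e^{-1}\Big(\sqrt2(\delta_k+3\epsilon^2)+\epsilon^2+\epsilon^2+2\sqrt{17}\,\epsilon^2\Big)\le\delta_k+15e^{-5}\chi_k^2.$$

As $15e^{-5}<1/9$, this proves (3).

Finally, $R_{k_0}\le\frac18\cdot\frac{1000}{999}+\frac12<\log2$, so $\chi_{k_0}\le1$. With exact directions, $\chi_{k+1}/9\le(\chi_k/9)^2$, and the last claim follows. $\blacksquare$

**Remark.** If $\hat v_k\in\mathcal T_{\mu_k}$, then

$$\delta_k^2\le H_{\mu_k}(\hat v_k-v_k,\hat v_k-v_k)=J_{\mu_k}(\hat v_k)-\min J_{\mu_k}.$$

Hence Theorem 1 applies to directions computed in affine or kernel models, through their excess value in the variational problem.

### 4.3 Convergence with short diffusion times

When $\alpha\tau$ is small, the two diffusion steps alone only guarantee the contraction factor $e^{-2\alpha\tau}$, which is close to $1$. The hybrid method is still locally superlinear.

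**Theorem 7.** *Suppose that $f$ is smooth, $\nabla^2f\succeq\alpha I$, $\tau>0$ and $\chi_0<\infty$. Let $1<\sigma\le2$ satisfy $2\sigma-1<e^{2\alpha\tau}$. There is a constant $C$, depending only on $\alpha\tau$ and $\sigma$, such that*

$$\chi_{k+1}\le C(\chi_k^\sigma+\delta_k).$$

*With exact directions, the method converges with order at least $\sigma$ if $C\chi_0^{\sigma-1}<1$. One can take $\sigma=2$ whenever $\alpha\tau>\frac12\log3$.*

**Proof.** By (9), we may assume that $\epsilon:=\chi_k\le1$. Let $p=2\sigma$, and choose $s\in(0,\tau/2)$ with $p\le1+e^{2(\tau-2s)}$. Then $a=P_{\tau-s}(u_k-1)$ satisfies $\|a\|_p\le\epsilon$. Put

$$b=\min(a,1)-\mathbb E\min(a,1).$$

Since $a\ge-1$, we have $\|a-b\|_2\le\epsilon^\sigma$ and $\|b\|_r\le2\epsilon^{p/r}$ for $r\ge p$. Lemma 4(ii) gives

$$\|g\|_r+\|\nabla g\|_r+\|z\|_r\le C\epsilon^{p/r},\qquad r\ge p.\tag{10}$$

Define $m$ by $1/p+1/m=1/2$. Then $m\ge p$ and $\epsilon\cdot\epsilon^{p/m}=\epsilon^\sigma$.

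We first estimate the two terms in Lemma 5. Lemma 4(i), (iii) and (10) with $r=m$ give $\|\sqrt w\,\nabla z\|_2\le C\epsilon^\sigma$. For the other term, we split the space into two sets.

- On $\{u\ge1/2\}$, use $u\nabla g-\nabla u=(u-1)\nabla g-\nabla P_s(a-b)$. By Hölder's inequality and (P2), this has $L^2$ norm at most $C\epsilon^\sigma$.
- The set $\{u<1/2\}$ has measure at most $(2\epsilon)^p$. On it, $u^{-1/2}|u\nabla g-\nabla u|\le|\nabla g|+\sqrt{w/s}$, which has $L^p$ norm at most $C\epsilon$. Its contribution is again at most $C\epsilon^\sigma$.

Hence $V=\Pi\hat v_k$ satisfies $\|V-\Pi z\|_{L^2(\mu)}\le\delta_k+C\epsilon^\sigma$.

For $\theta$ as in (8), take $\vartheta=P_{\tau-2s}\theta$. Then $\|G\|_p+\|L\psi\|_2+\|\psi\|_2\le C$. We bound the five terms of (7).

In the first term, the set $\{u\le2\}$ contributes at most $C(\delta_k+\epsilon^\sigma)$. On $\{u>2\}$, we have $|V-\Pi z|u\le4(u-1)^\sigma$, which contributes at most $C\epsilon^\sigma$. The second, third and fifth terms are together at most

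$$C\big(\|z\|_m\|u-1\|_p+\|z\|_4^2+\|a-b\|_2\big)\le C\epsilon^\sigma.$$

The fourth is at most $2\|G\|_p\|z\|_p\,\pi(B)^{1-2/p}\le C\epsilon^{3-2/\sigma}$. Since $3-2/\sigma\ge\sigma$ on $[1,2]$, the proof is complete. $\blacksquare$

## 5 Analytical examples

In this section, $\gamma$ denotes the standard Gaussian density. The proofs are in Appendix C. We first show that the dependence on the accuracy in Theorem 1 is optimal for iterations of the form (2).

**Proposition 8.** *Let $d=1$, $\pi=\gamma$, $\alpha=1$ and $\rho_0=\mathcal N(0,3/2)$. For every $\tau>0$ there is $C_\tau$ such that, for any fields $\hat v_k$ in (2),*

$$\mathrm{TV}(\rho_k,\pi)\ge\exp(-C_\tau e^{8\tau k}).$$

Next, without diffusion the Newton's update is discontinuous at the target. In particular, the estimate $W_2(\rho_{k+1},\pi)=O(W_2(\rho_k,\pi)^2)$ is false for the plain method applied to the KL divergence.

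**Proposition 9.** *Let $d=1$ and $\pi=\gamma$. There are smooth positive densities $\rho_\eta$ with finite Fisher information and Newton's directions $v_\eta$ such that $\chi(\rho_\eta)\to0$ as $\eta\to0$, while $(\mathrm{id}+v_\eta)_\#\rho_\eta$ converges weakly to a limit different from $\pi$. The same holds with $\Pi v_\eta$ in place of $v_\eta$.*

The last example motivates clipping. A small compactly supported change of a quadratic potential makes the Newton's direction at a Gaussian exceed every polynomial bound. Reducing the step size does not help.

**Theorem 10.** *Let $d=2$ and $\beta>0$. There is $\phi\in C_c^\infty(\mathbb R^2)$ such that the following holds for all sufficiently small $\eta>0$. Let*

$$f(x)=\tfrac12|x|^2+\tfrac\beta2x_1^2+\eta\,\phi(x),$$

*and let $\nabla\Phi$ be the Newton's direction at $\rho=\gamma$. Then $\int|\Phi|(1+|x|)^{-n}dx=\infty$ for every $n$. For every step size $t>0$, the function $\frac12|x|^2+t\Phi$ is not convex, and $\chi((\mathrm{id}+t\nabla\Phi)_\#\gamma)=\infty$.*

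Thus no damped Newton's step from $\gamma$ is an optimal transport map, although $\nabla^2f$ can be uniformly as close to $I$ as we wish. This example concerns a step that is not preceded by diffusion.

## 6 Conclusion

We proved that the Wasserstein Newton's direction, combined with clipping and Langevin diffusion, gives quadratic convergence with universal constants for all smooth strongly log-concave targets. The plain method squares a uniform density error once, but it can fail arbitrarily close to a Gaussian. Non-log-concave targets and the sample complexity of estimating the direction remain open.

## Appendix A. Proof of Proposition 2

**Step 1: reduction to a bounded right-hand side.** Minimize

$$\mathbb E\big[\tfrac12|\nabla U|^2+|U|+gU\big]$$

over $U\in H^1(\pi)$. The functional is convex and continuous. It is coercive by the Poincaré inequality, because $\mathbb Eg=0$. Let $U$ be a minimizer and $E=\{U\ne0\}$.

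The optimality condition provides a function $h$ with $|h|\le1$ and $h=-\operatorname{sign}U$ on $E$, such that

$$\mathbb E[\nabla U\cdot\nabla\theta+(g-h)\theta]=0,\qquad\theta\in H^1(\pi).$$

Thus $\Phi_1=\Phi-U\in D(L)$ solves $L\Phi_1=h$, and $\mathbb Eh=0$. Since $U\in H^2_{\rm loc}$, its first and second derivatives vanish a.e. on $\{U=0\}$. Hence $\nabla\Phi_1=\nabla\Phi$ and $h=g$ a.e. outside $E$.

Take $\theta=\max(-1,\min(1,nU))$ and let $n\to\infty$. This gives $\pi(E)\le\mathbb E[|g|1_E]$. By the Cauchy–Schwarz inequality,

$$\pi(E)\le\mathbb E[|g|1_E]\le\mathbb E[g^21_E],\qquad\text{and so}\qquad\|h\|_2\le\|g\|_2.\tag{11}$$

**Step 2: growth of $\Phi_1$.** Interior elliptic estimates give $\Phi_1\in W^{2,r}_{\rm loc}$ for all $r<\infty$. Since $f$ is convex and $e^{-f}$ is integrable, $f$ grows at least linearly. As $x\cdot\nabla f(x)\ge f(x)-f(0)$, there are $c,R>0$ with $L|x|\le-c$ for $|x|\ge R$.

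Choose $C$ so that $\ell=-\Phi_1-|x|/c-C$ is negative on $\{|x|\le R+1\}$. Then $\ell\in H^1(\pi)$, and $L\ell\ge0$ for $|x|>R$. Testing with $\zeta_n\ell_+$ and letting $n\to\infty$ gives $\mathbb E|\nabla\ell_+|^2\le0$. Hence $\ell_+=0$, that is, $\Phi_1\ge-|x|/c-C$.

**Step 3: the contact set.** By Step 2, the $C^1$ function $F=\frac12|x|^2+\Phi_1$ is superlinear. Let $\Omega$ be the closed set of points where an affine function touches $F$ from below globally. Put $S_t=\mathrm{id}+t\nabla\Phi_1$.

For each $y$, the function $F(x)-x\cdot y$ attains its minimum, so $S_1(\Omega)=\mathbb R^d$. The preimages of $y$ in $\Omega$ belong to the subdifferential at $y$ of the finite convex conjugate $F^*$. Hence a.e. $y$ has exactly one such preimage. Since $S_1$ is monotone on $\Omega$, the map $S_t$ is injective on $\Omega$ for $t<1$. Also $\nabla^2F\succeq0$ a.e. on $\Omega$.

Define

$$q_t=1_\Omega\,e^{f-f\circ S_t}\det\nabla S_t.$$

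The area formula holds for continuous $W^{1,r}_{\rm loc}$ maps with $r>d$ (Marcus and Mizel, 1973). It gives $(S_t)_\#(q_t\pi)\le\pi$, with equality for $t=1$. In particular, $\mathbb Eq_1=1$.

For a.e. $x\in\Omega$, the function $t\mapsto\log q_t(x)$ is concave on $[0,1]$, because $f$ is convex and $\log\det$ is concave. At $t=0$ it has value $0$ and slope $L\Phi_1=h$. Therefore

$$q_1^t\le q_t,\qquad q_1\le e^h.$$

Set $q=q_11_{E^c}$. The pushforward inequality follows, because $S_t=\mathrm{id}+t\nabla\Phi$ a.e. outside $E$. There we also have $1+g=1+h\le e^h$. Using $e^h\le1+h+h^2$ and (11), we obtain

$$\mathbb E(1+g-q)_+\le\mathbb E[e^h-q_1]+\mathbb E[(1+|g|)1_E]\le\|h\|_2^2+2\|g\|_2^2\le3\|g\|_2^2.\qquad\blacksquare$$

## Appendix B. Proofs in section 4

### B.1 Proof of Lemma 4

(i) Jensen's inequality gives $(u-1)^2\le w$ and $\|w\|_{p/2}\le\|a\|_p^2$. For $y\ge0$, we have $0\le y\log y-y+1\le(y-1)^2$. So the right-hand side of (P3), applied to $1+a$, is at most $w$.

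Next, let $r=p/2$. Jensen's inequality and $\log y\le y/e$ give

$$P_s(a^2\log a^2)-w\log w\le\frac{r}{r-1}\,w\log\frac{(P_s|a|^p)^{1/r}}{w}\le\frac{r}{e(r-1)}(P_s|a|^p)^{1/r}.$$

Apply (P3) to $a^2$ and take the $L^r$ norm.

(ii) The first bound follows from the spectral gap. Since $L^{-1}g=-\int_0^\infty P_tg\,dt$, (P2) gives $|z|\le\int_0^\infty e^{-t}P_t|\nabla g|\,dt$ and $|\nabla g|^2\le P_s(b^2)/(2s)$. Take $L^r$ norms.

(iii) The field $z$ is smooth and satisfies $Lz-\nabla^2fz=\nabla g$. Hence, for every compactly supported $H^1$ field $Z$, whether or not it is a gradient,

$$H_\pi(z,Z)=-\mathbb E[\nabla g\cdot Z].\tag{12}$$

Take $Z=\xi^2z$ with $\xi=\zeta_n\sqrt\omega$, and use $2\xi|\nabla\xi||z||\nabla z|\le\frac12\xi^2|\nabla z|^2+2|\nabla\xi|^2|z|^2$. This gives

$$\mathbb E\big[\xi^2(|\nabla z|^2+z\cdot\nabla^2fz)\big]\le\mathbb E\big[2\xi^2|z||\nabla g|+4|\nabla\xi|^2|z|^2\big].$$

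Let $n\to\infty$. $\blacksquare$

### B.2 Proof of Lemma 5

Under either hypothesis, Lemma 4 with $\omega=u$ gives $z\in\mathcal T_\mu$. Put

$$Y=u^{-1/2}(u\nabla g-\nabla u+\nabla z\,\nabla u).$$

By Lemma 4(i), it suffices to prove $\|v-z\|_{L^2(\mu)}\le\|Y\|_2$, and we may assume that $Y\in L^2(\pi)$.

Let $W$ be a compactly supported $H^1$ field. Taking $Z=uW$ in (12) gives

$$H_\mu(z,W)=-\mathbb E[(\nabla u+\sqrt u\,Y)\cdot W].$$

Both sides are continuous in the norm defined by $H_\mu$, which dominates the $L^2(\mu)$ norm. For $W\in\mathcal T_\mu$, we have $\zeta_nW\to W$ in this norm. So the identity extends to $\mathcal T_\mu$. Subtracting it from (4) and taking $W=v-z$ yields

$$\|v-z\|_{L^2(\mu)}^2\le H_\mu(v-z,v-z)\le\|Y\|_2\|v-z\|_{L^2(\mu)}.\qquad\blacksquare$$

### B.3 Proof of Lemma 6

By (P2), $|\nabla\psi|\le P_s|\nabla P_s\vartheta|$. Then (P4) and (P2) give

$$G^2\le e^{1/(2s)}P_s\big(|\nabla P_s\vartheta|^2\big)\le\frac{e^{1/(2s)}}{2s}P_{2s}(\vartheta^2),$$

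which proves (6).

Apply Proposition 2 to $L^{-1}g$, and let $B=\{q<1/4\}\cup\{|z|>1\}$. If $q<1/4$, then either $g<-1/2$ or $1+g-q>1/4$. Markov's inequality gives $\pi(B)\le(4+12+1)\|g\|_2^2$.

Both $\psi$ and $\nabla\psi$ are bounded, and

$$\begin{aligned}\int\psi(x+V)\,d\mu={}&\mathbb E\big[(\psi(x+V)-\psi(x+\Pi z))u\big]+\mathbb E\big[(\psi(x+\Pi z)-\psi)(u-1)\big]\\&+\mathbb E\big[\psi(x+\Pi z)-\psi-\nabla\psi\cdot z\big]+\mathbb E\big[\psi u+\nabla\psi\cdot z\big].\end{aligned}$$

The first two terms are bounded by the first two terms of (7). The last equals $\mathbb E[\psi(u-1-g)]=\mathbb E[\psi P_s(a-b)]$, which is bounded by the fifth term of (7).

On $B$, the third integrand is at most $2G|z|$ in absolute value. Outside $B$, we have $\Pi z=z$ and $1\le4q^t$. Proposition 2 and (5) therefore give

$$\mathbb E\big[|\nabla^2\psi(x+tz)|^21_{B^c}\big]\le4\|\nabla^2\psi\|_2^2\le4\|L\psi\|_2^2.$$

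By Taylor's formula, $B^c$ contributes at most $\int_0^12(1-t)\|L\psi\|_2\|z\|_4^2\,dt=\|L\psi\|_2\|z\|_4^2$. $\blacksquare$

## Appendix C. Proofs in section 5

### C.1 Proof of Proposition 8

Solving the Ornstein–Uhlenbeck equation shows that a particle after $k$ iterations has the form $X_k=\varsigma Z+D_k$. Here $Z\sim\gamma$, $\varsigma^2=1+\frac12e^{-4\tau k}$ and $|D_k|\le D:=\sum_{j\ge0}e^{-(2j+1)\tau}$.

Let $r=(1+D)/(\varsigma-1)\le5(1+D)e^{4\tau k}$. Then $Z>r$ implies $X_k>r+1$. Hence

$$\mathrm{TV}(\rho_k,\gamma)\ge\mathbb P(r<Z\le r+1)\ge\gamma(r+1).\qquad\blacksquare$$

### C.2 Proof of Proposition 9

In this setting, a smooth $v\in\mathcal T_\rho$ satisfies (4) if

$$(\rho(1-v'))'=-\rho\,(x+v).\tag{13}$$

We choose $v$ first and solve for $\rho$. For $x\ge0$, let $m(x)=e^{x^2/2}\int_x^\infty e^{-y^2/2}dy$. Then $m'=xm-1\in[-1,0)$ and $1<m(0)<1.3$.

For small $\eta$, choose a smooth odd $v_\eta$ equal to $-m$ on $[\eta,\infty)$, with $|v_\eta|\le2$ and $1-v_\eta'\ge\eta/2$ on $[-\eta,\eta]$. This is possible because, at $x=\eta$, the function $x-v_\eta$ has value $\eta+m(\eta)>1$ and slope $\eta m(\eta)>\eta$.

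Let $\rho_\eta$ be a positive even solution of the linear equation (13). On $[\eta,\infty)$, $\gamma$ solves the same equation, because $(\gamma xm)'=-\gamma(x-m)$. So $\rho_\eta=c_\eta\gamma$ for $|x|\ge\eta$, and we can normalize $\rho_\eta$. Its Fisher information is finite, and $v_\eta$ is its Newton's direction.

On $[-\eta,\eta]$, the function $\Sigma=\rho_\eta(1-v_\eta')$ satisfies $|(\log\Sigma)'|\le6/\eta$. Hence $\Sigma\le e^6\Sigma(\eta)\le Cc_\eta\eta$, and $\rho_\eta\le Cc_\eta$ there. It follows that $c_\eta\to1$ and $\chi(\rho_\eta)\to0$.

The updated laws converge weakly to the law of $X=Z-\operatorname{sign}(Z)m(|Z|)$, where $Z\sim\gamma$. Since $0<m<2$, we have $\mathbb P(|X|>2)<\mathbb P(|Z|>2)$. For the clipped step, replace $m$ by $\min(m,1)$ in the definition of $X$. $\blacksquare$

### C.3 Proof of Theorem 10

Call a function *tempered* if it is integrable against $(1+|x|)^{-n}dx$ for some $n$. Let $N_i=-\partial_i^2+x_i\partial_i$ and $N=N_1+N_2$.

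For $\eta=0$, the Newton's direction is $\nabla Q$, where $Q=cx_1^2/2$ and $c=-\beta/(2+\beta)$. For small $\eta$, $f$ is strongly convex, and $\Psi=\Phi-Q$ is smooth by elliptic regularity. Subtracting the two instances of (4) gives $\|\nabla\Psi\|_{L^2(\gamma)}=O(\eta)$ and

$$\int\Psi\,(N^2+\beta N_1)\theta\,d\gamma=-\eta\int Y\cdot\nabla\theta\,d\gamma,\qquad\theta\in C_c^\infty,\tag{14}$$

where $Y=\nabla\phi+\nabla^2\phi\,\nabla\Phi$ has compact support.

**Step 1: an obstruction to temperedness.** For $\nu\in\mathbb C$, let $M_\nu$ be the even solution of $-M''+xM'=\nu M$ on $\mathbb R$ with $M(0)=1$. It is entire in $(\nu,x)$. If $\operatorname{Re}\nu>0$, then $e^{-x^2/2}M_\nu(x)$ is a constant multiple of

$$\int_0^\infty\xi^\nu e^{-\xi^2/2}\cos(x\xi)\,d\xi.$$

Indeed, both are even solutions of $y''+(xy)'+\nu y=0$, and the integral equals $2^{(\nu-1)/2}\Gamma(\frac{\nu+1}2)\ne0$ at $x=0$. If $\operatorname{Re}\nu>n$, then $n$ integrations by parts show that this function and all its derivatives are $O(|x|^{-n})$.

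For $\lambda\in\mathbb C$, put

$$\nu_1=-\lambda^2/\beta,\qquad\nu_2=\lambda-\nu_1,\qquad K_\lambda(x)=M_{\nu_1}(x_1)M_{\nu_2}(x_2).$$

Then $(N^2+\beta N_1)K_\lambda=(\lambda^2+\beta\nu_1)K_\lambda=0$.

Suppose that $\int|\Psi|(1+|x|)^{2-n}dx<\infty$ for some integer $n\ge1$. At $\lambda=4n+i\sqrt{16n^2+2n\beta}$, both $\nu_1$ and $\nu_2$ have real part $2n$. For $\lambda$ near this point, $\gamma K_\lambda$ and all its derivatives are therefore $O(|x|^{-n})$.

The expression $\gamma(N^2+\beta N_1)\theta$ is a combination of derivatives of $\gamma\theta$ with polynomial coefficients of degree at most two. Take $\theta=\zeta_jK_\lambda$ in (14) and let $j\to\infty$. Dominated convergence gives

$$\int Y\cdot\nabla K_\lambda\,d\gamma=0.\tag{15}$$

Because $Y$ has compact support, the left-hand side is entire in $\lambda$. So (15) holds for every $\lambda\in\mathbb C$.

**Step 2: choice of $\phi$.** At $\lambda=-\beta$, we have $K_\lambda=M(x_1)$ with $M=M_{-\beta}$, and $\partial_1(M'\gamma)=\beta M\gamma$. As $\eta\to0$, the left-hand side of (15) tends to

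$$\int M'(\partial_1\phi+cx_1\partial_1^2\phi)\,d\gamma=\int\phi\,\big[-\partial_1(M'\gamma)+c\,\partial_1^2(x_1M'\gamma)\big]dx.$$

The bracket equals $\beta(2c-1)\gamma(0)<0$ at the origin. Choose a nonzero $\phi\ge0$ supported where the bracket is negative. Then (15) fails for all small $\eta>0$. Hence neither $\Psi$ nor $\Phi$ is tempered.

**Step 3: failure of convexity.** Suppose that $\frac12|x|^2+t\Phi$ is convex for some $t>0$. Then $\nabla^2\Psi\succeq-CI$. Denote averages over the circle $\partial B_r$ by a bar. Equation (14) says that the field $\gamma(\nabla N\Psi+\beta\,\partial_1\Psi\,e_1+\eta Y)$ is divergence free. Its flux through a large circle gives

$$\frac{d}{dr}\overline{N\Psi}(r)=-\frac{\beta}{|\partial B_r|}\int_{B_r}\partial_1^2\Psi\,dx\le Cr.$$

So $\overline{N\Psi}(r)\le Cr^2$ for large $r$. By section 2.2, applied to the Gaussian measure, $N\Psi$ belongs to $L^2(\gamma)$ and has mean zero. The divergence theorem then gives

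$$re^{-r^2/2}\,\overline\Psi'(r)=\int_r^\infty\overline{N\Psi}(y)\,ye^{-y^2/2}dy\le Cr^2e^{-r^2/2}.$$

Thus $\overline\Psi(r)\le Cr^2$ for large $r$. Together with $\Psi\ge-C(1+|x|^2)$, this makes $\Psi$ tempered, a contradiction.

**Step 4: infinite chi-square divergence.** Suppose that $\chi((\mathrm{id}+t\nabla\Phi)_\#\gamma)<\infty$. Since $\pi$ and $\gamma$ have Gaussian tails, the Cauchy–Schwarz inequality gives $\int e^{\epsilon|\nabla\Phi|^2}d\gamma<\infty$ for some $\epsilon>0$. By Jensen's inequality, the Lebesgue average of $|\nabla\Phi|^2$ over $B_r$ is $O(r^2)$. Integration along rays shows that $\Phi$ is tempered, again a contradiction. $\blacksquare$
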